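# An Asymptotically Minimax Rule for Class-Selective Rejection with Unknown Probabilities and an Enlarged Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Ha's class-selective rejection rule minimises the error rate for a given average number of classes, provided that the posterior probabilities are known. Here they are replaced by $m$ independent training examples. The benchmark is the best rule, in a given family of VC dimension $d$, that selects at most $B$ classes on average. The learned rule may select $\lambda B$ classes on average, for a fixed $\lambda>1$. Its error rate and its number of classes are both averaged over the training sample.

We construct a randomised rule whose error rate exceeds the benchmark by at most
$$(1+o(1))\,\frac{d\ln(m/d)}{\eta\,m},\qquad\text{where }\ \frac{e^\eta-1}{\eta}=\lambda,$$
as $m/d\to\infty$. The bound holds for every distribution and every number of classes. For integer $B$, it is exact, leading constant included, in the worst case over families and numbers of classes. This remains true when the benchmark is Ha's optimum rule itself. The same constant is obtained for large finite families, together with an explicit bound for every sample size.

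**CR Categories and Subject Descriptors:** I.5.1 [Pattern Recognition]: Models; I.5.2 [Pattern Recognition]: Design Methodology; I.2.6 [Artificial Intelligence]: Learning.

**Key Words:** class-selective rejection, set-valued classification, minimax error, exponential weights, VC dimension.

## Contents

1. Introduction
2. A Necessary Condition
3. Optimal Decision Rule for Finite Families
4. Upper-bounds for Infinite Families
5. Examples
6. Implications
7. Conclusion

## 1 Introduction

In an $N$-class problem, a pattern $x$ and its class $y\in\{1,\dots,N\}$ are drawn from a joint distribution with posterior probabilities $P_i(x)$. A class-selective decision rule $S$ assigns to each pattern a non-empty subset $S(x)$ of the classes. Its error rate and its average number of classes are
$$e(S)=\Pr\{y\notin S(x)\},\qquad \bar n(S)=E\,|S(x)|. \tag{1}$$

The Bayes rule selects one class, and Chow's rule [2] selects one class or rejects the pattern. Ha [1, Theorem 2] solved the problem for arbitrary subsets. His rule selects the classes with $P_i(x)>t$, or a best class if there is none. It minimises $e+t\bar n$, so no rule with the same or a smaller $\bar n$ has a lower error rate. Later variants are surveyed in [3].

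That theorem presupposes the distribution. When the rule is learned from $m$ examples, its rates of convergence have been studied under margin conditions combined with smoothness or model assumptions [4, 5, 6]. For criteria that charge for the deviation of $\bar n$ as well as for the error, no supervised method converges faster than $m^{-1/2}$ [6]. Without assumptions on the distribution, one competes with a fixed family of rules, and the standard bounds are again of order $m^{-1/2}$ up to logarithms [7]. Square-root terms also appear in the recent agnostic bounds for lists of fixed length [8, 9], which are stated in terms of finer dimensions than the one used here.

The closest earlier result is that of Bousquet and Zhivotovskiy [10]; see [11] for a sequential version. For two classes, they obtain an excess of order $d\ln(m/d)/m$ over the best classifier in a family of VC dimension $d$, when a rejection costs slightly less than a random guess. Such a rejection can be imitated by choosing at random between a guess and the pair of classes. Their result therefore gives the order of our bound when $N=2$ and $B=1$. It is also known that longer lists can give negative regret in sequential classification [12], and can be used to reduce the set of classes in agnostic learning [13].

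In this report we treat any number of classes and any budget, with competing rules whose number of classes varies freely with the pattern. Let $\mathcal H$ be a family of rules, taken countable to avoid questions of measurability. For a budget $B\ge1$, put
$$e_{\mathcal H}(B)=\inf\{e(S):S\in\mathcal H,\ \bar n(S)\le B\}, \tag{2}$$
with the value 1 if no rule qualifies. If $\mathcal H$ contains Ha's rule and $B$ is the average number of classes of that rule, then $e_{\mathcal H}(B)$ is the optimum over all rules.

A *learning method* maps $m$ independent examples, and possibly some random numbers, to a rule $\hat S$. This rule need not belong to $\mathcal H$. The method is *$\lambda$-admissible* if $E\,\bar n(\hat S)\le\lambda B$ for every distribution. Our optimality criterion is the minimax excess error
$$\Delta(\mathcal H)=\inf_{\lambda\text{-admissible methods}}\ \ \sup_{\text{distributions}}\ \big[E\,e(\hat S)-e_{\mathcal H}(B)\big]. \tag{3}$$
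The *dimension* of $\mathcal H$ is the VC dimension of the sets $\{(x,i):i\in S(x)\}$, $S\in\mathcal H$.

For $\lambda=B=1$ this is ordinary classification, where $\Delta$ can be of order $\sqrt{d/m}$ [14, Ch. 14]. For $\lambda>1$, let $\eta>0$ be the unique solution of $\Lambda(\eta)=\lambda$, where
$$\Lambda(\eta)=\frac{e^\eta-1}{\eta}=\int_0^1e^{\eta u}\,du. \tag{4}$$
We prove that, for fixed $\lambda>1$ and integer $B$,
$$\sup_{\dim\mathcal H\le d}\Delta(\mathcal H)=(1+o(1))\,\frac{d\ln(m/d)}{\eta\,m}\qquad\text{as } m/d\to\infty, \tag{5}$$
$$\sup_{|\mathcal H|\le M}\Delta(\mathcal H)=(1+o(1))\,\frac{\ln M}{\eta\,m}\qquad\text{as } M\to\infty,\ \ \frac m{\ln M}\to\infty. \tag{6}$$
The suprema also range over pattern spaces and numbers of classes. The upper-bounds hold for every real $B\ge1$, and they require no additional unlabelled data.

Section 2 proves the lower-bounds. Section 3 gives the decision rule for finite families, and Section 4 extends it to families of finite dimension. Examples follow in Section 5, implications and limits in Section 6, and the conclusion in Section 7.

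## 2 A Necessary Condition

In this section we determine an excess error that every admissible method must incur. One construction serves for both (5) and (6). The change of measure in the proof is the one used for converse coding theorems [15].

**Theorem 1** *Let $\lambda=\Lambda(\eta)>1$. There is a constant $c$, depending only on $\lambda$, with the following property. Let $B\ge1$, $D\ge1$ and $K\ge3$ be integers, and let $m\ge cDK\ln K$. Then, for some number of classes, there is a family $\mathcal H$ of $K^D$ rules, of dimension $D$, such that*
$$\Delta(\mathcal H)\ge\big(1-c(\ln K)^{-1/3}\big)\frac{D\ln K}{\eta\,m}. \tag{7}$$
*The bound holds already on distributions with $D$ equiprobable patterns for which the benchmark is Ha's optimum rule.*

**Proof:**

Constants in $O(\cdot)$ depend only on $\lambda$. Put $\rho=e^\eta$. By (4), $\rho>\lambda$ and $\rho-1=\lambda\eta$. Let
$$\varepsilon=(\ln K)^{-1/3},\qquad a=\frac{(1-\varepsilon)\ln K}{\eta(\rho-\lambda)}. \tag{8}$$
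For $c$ large enough, the assumption on $m$ gives $D(K-1+\rho)a<m$.

*The distributions.* There are $D$ equiprobable patterns. The classes consist of $K$ groups of $B$ classes each, and of some filler classes. For $\theta\in\{1,\dots,K\}^D$, give the pair $(x,i)$ the probability

- $\rho a/(mB)$, if $i$ is in group $\theta_x$;
- $a/(mB)$, if $i$ is in another group.

Divide the remaining probability of each pattern equally among the fillers. Take so many fillers that each such pair receives at most $a/(mB)$.

Let $S_\theta(x)$ be group $\theta_x$, and let $\mathcal H$ consist of these $K^D$ rules. Two pairs with the same pattern cannot be shattered, while one non-filler pair per pattern can. Hence the dimension is $D$. Under the distribution indexed by $\theta$, the rule $S_\theta$ is Ha's rule with threshold $t=Da/(mB)$, and
$$\bar n(S_\theta)=B,\qquad 1-e(S_\theta)=\rho Da/m.$$

*The excess error.* Draw $\theta$ uniformly, and include this draw in all expectations. Fix an admissible method. Let $f_x(g)$ be the fraction of group $g$ contained in $\hat S(x)$, and put $\bar f=D^{-1}\sum_xE f_x(\theta_x)$. Since $E\sum_x|\hat S(x)|\le D\lambda B$,
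$$1-E\,e(\hat S)\le\frac{Da}{m}\big[\lambda+(\rho-1)\bar f\,\big].$$
With (8), this gives
$$E\big[e(\hat S)-e(S_\theta)\big]\ge(1-\varepsilon)\frac{D\ln K}{\eta m}\Big[1-\frac{\rho-1}{\rho-\lambda}\bar f\Big]. \tag{9}$$
It remains to show that $\bar f=O(\varepsilon)$.

*The best group is rarely found.* Put $u=K^{\varepsilon/4}$, so that $1/u\le4\varepsilon$. By Markov's inequality,
$$D^{-1}\sum_x\Pr\{|\hat S(x)|>uB\}\le\lambda/u. \tag{10}$$

Fix $x$. Form a reference distribution by lowering the probability of each pair $(x,i)$, with $i$ in group $\theta_x$, to $a/(mB)$, and then renormalising all probabilities. This distribution does not depend on $\theta_x$. If the sample is drawn from it, then $\hat S$ is independent of $\theta_x$. Writing $E_0$ for the corresponding expectation, we get
$$E_0\big[f_x(\theta_x)\,\mathbf 1\{|\hat S(x)|\le uB\}\big]\le u/K. \tag{11}$$

Let $Z$ count the examples with pattern $x$ and class in group $\theta_x$. The likelihood ratio of the true sample distribution to the reference one is
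$$R=\rho^Z\big(1-(\rho-1)a/m\big)^m\le\exp\big(\eta Z-(\rho-1)a\big).$$
Under the true distribution, $Z$ is binomial with mean $\rho a$. The last exponent therefore has mean $a\eta(\rho-\lambda)=(1-\varepsilon)\ln K$ and variance at most $\eta^2\rho a$. Since $\ln(K/u^2)=(1-\varepsilon/2)\ln K$, Chebyshev's inequality gives
$$\Pr\{R>K/u^2\}\le\frac{4\eta^2\rho a}{\varepsilon^2\ln^2K}=O(\varepsilon). \tag{12}$$

By (11), the event where $R\le K/u^2$ and $|\hat S(x)|\le uB$ contributes at most $1/u$ to $Ef_x(\theta_x)$. Together with (10) and (12), this yields $\bar f\le(\lambda+1)/u+O(\varepsilon)=O(\varepsilon)$. Substitution into (9) proves (7). ∎

The lower-bound in (5) follows by taking $D=d$ and $K=\lfloor(m/d)/\ln^2(m/d)\rfloor$. For (6), let $K\to\infty$ so slowly that $\ln K=o(\ln M)$ and $K\ln M=o(m)$, and take $D=\lfloor\ln M/\ln K\rfloor$.

## 3 Optimal Decision Rule for Finite Families

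Let $\mathcal H=\{S_1,\dots,S_M\}$. Fix $\eta>0$, $0<\gamma\le1/5$ and $B\ge1$, and write $\Lambda=\Lambda(\eta)$.

In Ha's rule, the threshold $t$ is the price of one selected class. The correct price is now unknown, so we let it be set by the balance of an account. The income per step and the initial balance are
$$I=\frac{1+\gamma}{1-\gamma}(\Lambda B-1),\qquad W_1=\frac I\gamma+\gamma(m+1)I. \tag{13}$$
Each rule $S_h$ also has a score, initially $G_0(h)=0$.

At step $j=1,\dots,m+1$, the price is $t_j=1/(\gamma W_j)$. Given a pattern $x$, form weights summing to 1,
$$v_h\ \propto\ \exp\big(\eta\,[\,G_{j-1}(h)-\Lambda t_j|S_h(x)|\,]\big), \tag{14}$$
and put
$$q_i=\sum_{h:\ i\in S_h(x)}v_h,\qquad \varphi_i=\frac1\eta\ln\big(1+(e^\eta-1)q_i\big). \tag{15}$$
The selection probabilities $\psi_{j,i}(x)$ are defined in two cases.

- *Case a:* $\sum_i\varphi_i\le1+1/t_j$. Then $\psi_{j,i}(x)=\varphi_i$.
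- *Case b:* otherwise. Then class 1 has probability 1 and all other classes have probability 0.

Write $s_j=\sum_i\psi_{j,i}(x_j)$. After the example $(x_j,y_j)$, update
$$G_j(h)=G_{j-1}(h)+\mathbf 1\{y_j\in S_h(x_j)\}-\Lambda t_j|S_h(x_j)|,\qquad W_{j+1}=W_j+I-(s_j-1). \tag{16}$$

The learned rule $\hat S$ draws $J$ uniformly from $\{1,\dots,m+1\}$ and selects class $i$ with probability $\psi_{J,i}(x)$. This uses only the first $J-1\le m$ examples.

**Theorem 2** *For every distribution and every number of classes, the rule $\hat S$ satisfies*
$$E\,\bar n(\hat S)\le(1+4\gamma)\Lambda(\eta)B, \tag{17}$$
$$E\,e(\hat S)\le e_{\mathcal H}(B)+\frac1{m+1}\Big[\frac{\ln M}{\eta}+\frac1\gamma\ln\Big(1+\frac1\gamma\Big)\Big]. \tag{18}$$

**Remarks:**

- The map $q_i\mapsto\varphi_i$ is concave and increasing, fixes 0 and 1, and has slope $\Lambda$ at 0. Hence
$$q_i\le\varphi_i\le\min(1,\Lambda q_i). \tag{19}$$
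In particular, the selection probabilities sum to at least 1.
- A non-empty subset with these probabilities is obtained by systematic sampling [16]. Lay half-open intervals of lengths $\psi_{J,i}(x)$ end to end. Select those that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$.
- Expression (15) comes from Vovk's aggregating algorithm [17], and the factor $\Lambda$ is familiar from exponential weighting of gains [18]. Using the current pattern in the weights recalls the Vovk–Azoury–Warmuth forecaster [18]. Adaptive prices are standard in learning under a budget [19], as is the random choice of $J$ in converting a sequential method.

**Proof:**

For the analysis, append an independent example $(x_{m+1},y_{m+1})$ and carry out the update once more. Put $p_j=\psi_{j,y_j}(x_j)$. The functions $\psi_{j,i}$ depend only on the first $j-1$ examples, so
$$E\,\bar n(\hat S)=\frac1{m+1}E\sum_js_j,\qquad 1-E\,e(\hat S)=\frac1{m+1}E\sum_jp_j. \tag{20}$$

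*The budget is respected.* In both cases, $0\le s_j-1\le\gamma W_j$. Thus $W_{j+1}\ge(1-\gamma)W_j+I$, and by induction $W_j\ge I/\gamma$ for all $j$. Consequently
$$\sum_j(s_j-1)=W_1+(m+1)I-W_{m+2}\le(1+\gamma)(m+1)I.$$
Since $(1+\gamma)^2/(1-\gamma)\le1+4\gamma$ for $\gamma\le1/5$, this proves (17).

*Unspent budget costs little.* Write $W_{j+1}/W_j=1+w$, where $w=(I-(s_j-1))/W_j$. Both $I/W_j$ and $(s_j-1)/W_j$ lie in $[0,\gamma]$. Hence $|w|\le\gamma$ and
$$\ln(1+w)\ge w-\gamma|w|\ge\frac{(1-\gamma)I-(1+\gamma)(s_j-1)}{W_j}=\gamma(1+\gamma)\,t_j(\Lambda B-s_j).$$
By (13), $W_{m+2}/W_1\le1+1/\gamma$. Summing over $j$ gives
$$\sum_jt_j(\Lambda B-s_j)\le\frac1\gamma\ln\Big(1+\frac1\gamma\Big). \tag{21}$$

*Comparison with each rule of the family.* Let $Z_j=\sum_h e^{\eta G_j(h)}$, so that $Z_0=M$. Let $Z_j'$ be the normalising sum of (14) at $x=x_j$. By (15) and (16),
$$Z_j/Z_j'=1+(e^\eta-1)q_{y_j}=\exp(\eta\varphi_{y_j}).$$
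By Jensen's inequality and (19),
$$Z_{j-1}/Z_j'=\sum_hv_h\,e^{\eta\Lambda t_j|S_h(x_j)|}\ \ge\ \exp\Big(\eta\Lambda t_j\sum_iq_i\Big)\ \ge\ \exp\Big(\eta t_j\sum_i\varphi_i\Big).$$
Therefore
$$\frac1\eta\ln\frac{Z_j}{Z_{j-1}}\le\varphi_{y_j}-t_j\sum_i\varphi_i\le p_j-t_js_j.$$
The last step is an equality in *Case a*. In *Case b*, the middle expression is less than $-t_j$ and the right one is at least $-t_j$.

Summing over $j$ and using $Z_{m+1}\ge e^{\eta G_{m+1}(h)}$, we obtain, for every $h$,
$$\sum_j(p_j-t_js_j)\ge\sum_j\big[\mathbf 1\{y_j\in S_h(x_j)\}-\Lambda t_j|S_h(x_j)|\big]-\frac{\ln M}\eta. \tag{22}$$

Now let $\bar n(S_h)\le B$. The price $t_j$ is independent of $x_j$, so $E[t_j|S_h(x_j)|]\le B\,Et_j$. Taking expectations in (22) gives
$$E\sum_jp_j\ge(m+1)\big(1-e(S_h)\big)-\frac{\ln M}\eta-E\sum_jt_j(\Lambda B-s_j).$$
With (20) and (21), this is (18). ∎

To obtain the upper-bound in (6), take $\gamma=(\ln M)^{-1/2}$. Apply the theorem with the parameter $\eta'$ defined by $(1+4\gamma)\Lambda(\eta')=\lambda$. Then $\eta'\to\eta$, and the second term in the bracket of (18) is $o(\ln M)$.

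The theorem also gives a simple bound for every $m$. Let $0<\delta\le1$, and take $\gamma=\delta/12$ and $\eta=\delta/2$. Since $\Lambda(\eta)\le1+\eta$ in this range,
$$E\,\bar n(\hat S)\le(1+\delta)B,\qquad E\,e(\hat S)\le e_{\mathcal H}(B)+\frac{2\ln M+12\ln(1+12/\delta)}{\delta\,(m+1)}. \tag{23}$$

## 4 Upper-bounds for Infinite Families

In this section we prove the upper-bound in (5).

**Theorem 3** *Let $\lambda=\Lambda(\eta)>1$. There is a constant $c$, depending only on $\lambda$, with the following property. Let $B\ge1$ be real, let $d\ge1$ be an integer, let $\mathcal H$ have dimension at most $d$, and let $m\ge cd$. Then, with $\ell=\ln(m/d)$,*
$$\Delta(\mathcal H)\le\big(1+c\,\ell^{-1/7}\big)\frac{d\,\ell}{\eta\,m}. \tag{24}$$

We shall use a small part of the sample to replace $\mathcal H$ by about $e^{d\ell}$ candidates, and then apply Theorem 2. Enumerating the behaviours of a family on part of the sample is a known device [20]. Two difficulties arise here.

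First, keeping one member of $\mathcal H$ for each behaviour may itself cost an error of order $d\ell/m$, which would spoil the constant. We avoid this by a vote, using Simon's observation [21] that two consistent rules learned from independent samples rarely err together. Second, the average numbers of classes of the members are unknown, and their empirical versions need not converge uniformly. We avoid this by choosing the member anew for each pattern.

### 4.1 The candidates

Take $\ell$ larger than a constant depending on $\lambda$; constants in $O(\cdot)$ depend at most on $\lambda$. Put
$$r=\lceil\ell^{1/7}\rceil,\quad \gamma=\frac1r,\quad k=\Big\lfloor\frac m{r^3}\Big\rfloor,\quad L_1=\frac{kB}{r\ln\ell},\quad L_2=\frac{kB}{r\ell}. \tag{25}$$
Then $r\ge5$, $k\ge d$ and $L_1\ge L_2\ge1$.

Set aside $r$ disjoint blocks of the sample. Each block contains $k$ *reference examples* and $rk$ further examples, whose patterns are denoted $z_1,\dots,z_{rk}$. The blocks use at most $2m/r$ examples in all.

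A rule $S$ *covers* the example $(x,y)$ if $y\in S(x)$. The *trace* of $S$ is the set of reference examples, over all blocks, that it covers. Recall Sauer's lemma [14, Ch. 13]: a family of VC dimension at most $d$ cuts out at most $\sum_{i\le d}\binom\nu i$ subsets of $\nu$ points. This sum is at most $(e\nu/d)^d$ when $\nu\ge d$. Hence $\mathcal H$ has at most $(erk/d)^d\le e^{d\ell}$ traces.

Fix one of these traces, a block, and a cap $L\in\{L_1,L_2\}$. Let $V$ consist of the rules of $\mathcal H$ that cover the part of the trace lying in this block. For a pattern $x$ and an index $j\le rk$, let $S_{j,x}$ minimise
$$\sum_{i<j}\min(|S(z_i)|,L)+\min(|S(x)|,L) \tag{26}$$
over $S\in V$. Ties are broken by a fixed enumeration of $\mathcal H$. Put $C_L(x,j)=S_{j,x}(x)$.

The block offers three *options*. For each of the two caps, one option outputs $C_L(x,j)$ if this subset has at most $L$ classes, and the *default* $\{1\}$ otherwise. The third option always outputs the default.

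A *candidate* is specified by a trace and by one option in each block. It selects the classes chosen by at least $r-1$ of its $r$ options, or $\{1\}$ if there are none. The number $M$ of candidates satisfies
$$\ln M\le d\ell+r\ln3. \tag{27}$$

When a candidate is used, the index $j$ is drawn uniformly from $\{k+1,\dots,rk\}$, independently of everything else. We regard the candidates as rules on the enlarged patterns $(x,j)$.

From now on, fix $S^*\in\mathcal H$ with $\bar n(S^*)\le B$, and use its trace. In each block, $V$ then contains $S^*$ and depends only on the reference examples of that block.

### 4.2 An upper-bound of $\bar n$

Fix a block and a cap $L$. Put
$$c_j=\min(|C_L(z_j,j)|,L),\qquad c_j^*=\min(|S^*(z_j)|,L).$$
Let $A_j$ be the minimum of (26) at $x=z_j$, with $A_0=0$. Then $A_j\ge A_{j-1}+c_j$. This gives the "be the leader" inequality [18]
$$\sum_{j\le rk}c_j\le A_{rk}\le\sum_{j\le rk}c_j^*. \tag{28}$$

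Let $\mu_j$ be the conditional mean of $c_j$, given the reference examples and $z_1,\dots,z_{j-1}$. Thus $\mu_j$ is the mean of $\min(|C_L(x,j)|,L)$ over a new pattern $x$.

The variable $\xi_j=(c_j^*-c_j)/L$ lies in $[-1,1]$ and satisfies $\xi_j^2\le(c_j^*+c_j)/L$. Since $e^w\le1+w+w^2$ for $|w|\le1$, the conditional mean of $e^{\gamma\xi_j}$ is at most
$$\exp\big(\gamma[(1+\gamma)B-(1-\gamma)\mu_j]/L\big).$$
Divide $e^{\gamma\xi_j}$ by this bound and multiply over $j$. The product has mean at most 1. As $\sum_j\xi_j\ge0$ by (28), it follows that
$$E\exp\Big(\frac\gamma L\Big[(1-\gamma)\sum_j\mu_j-(1+\gamma)rkB\Big]\Big)\le1. \tag{29}$$

Call the cap *good* in this block if $(1-\gamma)\sum_j\mu_j\le(1+2\gamma)rkB$. By (29) and Markov's inequality, it fails to be good with probability at most $\exp(-kB/(rL))$. This bound is $1/\ell$ for $L_1$ and $e^{-\ell}=d/m$ for $L_2$.

For a good cap, the average of $\mu_j$ over $k<j\le rk$ is at most
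$$B_1=\frac{1+2\gamma}{(1-\gamma)^2}B\le3B.$$
The corresponding option therefore selects at most $B_1$ classes on average. It resorts to the default with probability at most $3B/L$.

In each block, choose the option with cap $L_1$ if that cap is good. Failing this, choose the option with cap $L_2$ if that cap is good, and otherwise the third option. Call the resulting candidate $T$. The learning method does not need to know which candidate this is.

All options are non-empty, so $|T(x,j)|$ is at most the sum of their cardinalities divided by $r-1$. Hence, for every realisation of the blocks,
$$\bar n(T)\le B_2:=\frac{1+2\gamma}{(1-\gamma)^3}B. \tag{30}$$
Averaged over the blocks, the probability that some option of $T$ resorts to the default is at most
$$r\Big[\frac{3B}{L_1}+\frac1\ell\cdot\frac{3B}{L_2}+\frac dm\Big]=O\Big(\frac{r^5d\ln\ell}m\Big). \tag{31}$$

### 4.3 An upper-bound of $e$

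Fix a block, a cap $L$, and an index $j>k$. Say that the block *misses* $(x,y)$ if $y\in S^*(x)$ but $y\notin C_L(x,j)$. Let $\Omega$ be a fixed set of pairs covered by $S^*$, with probability $p$. We claim that, for a new example,
$$\Pr\{(x,y)\in\Omega\text{ and the block misses it}\}\le F(p):=\frac1k\Big[2+d\log_2\Big(e+\frac{2ekp}d\Big)\Big], \tag{32}$$
where $e$ inside the logarithm is Euler's number.

Consider the new example together with the examples whose patterns are $z_1,\dots,z_{j-1}$. These $j$ examples are independent and identically distributed, and $S_{j,x}$ is a symmetric function of them. The probability in (32) is therefore the mean fraction of them that lie in $\Omega$ and are not covered by $S_{j,x}$. Bound this fraction by its maximum over $S\in V$.

A fraction among $j$ examples is the average of the fractions among their subsets of size $k$. Thus the probability is at most $EY/k$, where $Y$ is the largest number of examples in $\Omega$, out of $k$ fresh ones, left uncovered by a single rule of $V$.

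Every rule of $V$ covers all reference examples of the block that lie in $\Omega$. Pair the $k$ reference examples with the $k$ fresh ones, and exchange the members of each pair independently with probability $1/2$. This leaves the joint distribution unchanged.

Condition on the $2k$ examples, and let $\nu$ of them lie in $\Omega$. By Sauer's lemma, the rules of $\mathcal H$ leave uncovered at most $\Pi=(e+e\nu/d)^d$ different subsets of these $\nu$ examples. If $Y\ge u$, then one such subset, of size at least $u$, falls entirely in the fresh half. This has probability at most $\Pi2^{-u}$. The conditional mean of $Y$ is thus at most
$$\sum_{u\ge1}\min(1,\Pi2^{-u})\le2+\log_2\Pi.$$
Since $E\nu=2kp$, Jensen's inequality proves (32).

Now take two different blocks, each with a fixed cap. By (32), the set of pairs missed by the first has mean probability at most $F(1)$. This set is independent of the second block, so it may serve as $\Omega$ there. As $F$ is increasing and concave, both blocks miss a new example with probability at most $F(F(1))$. We have $kF(1)/d=O(\ell)$, and hence
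$$F(F(1))=O(d\ln\ell/k). \tag{33}$$

Suppose that $S^*$ covers an example and $T$ does not. Then at least two options of $T$ omit the true class. Either some option has resorted to the default, or two different blocks miss the example. There are at most $2r^2$ choices of two blocks and their caps. By (31) and (33),
$$E\,e(T)\le e(S^*)+O\big(r^5d\ln\ell/m\big). \tag{34}$$

### 4.4 Proof of Theorem 3

Condition on the blocks. Apply Theorem 2 to the candidates, using the remaining examples, of which there are at least $(1-2/r)m$. Use the budget $B_2$, the value $\gamma=1/r$, and the parameter $\eta'$ defined by
$$(1+4\gamma)\Lambda(\eta')B_2=\lambda B.$$
Since $\Lambda'\ge1/2$, we have $\eta'=\eta-O(1/r)>0$. This method does not depend on $S^*$, and it is $\lambda$-admissible by (17).

By (30), the candidate $T$ qualifies as a benchmark in (18). Averaging over the blocks and using (27) and (34), we get
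$$E\,e(\hat S)\le e(S^*)+O\Big(\frac{r^5d\ln\ell}m\Big)+\frac1{(1-2/r)m}\Big[\frac{d\ell+r\ln3}{\eta'}+r\ln(1+r)\Big].$$
With $r=\lceil\ell^{1/7}\rceil$, the right side is $e(S^*)+(1+O(\ell^{-1/7}))\,d\ell/(\eta m)$. Taking the infimum over $S^*$ proves (24). If no $S^*$ qualifies, the error bound is trivial. ∎

## 5 Examples

The first example concerns the unrestricted optimum of [1]. The second shows that the way in which the extra budget is spent matters.

### 5.1 A Quantised Pattern Space

Let the pattern space consist of $D$ equiprobable cells, with arbitrary posterior probabilities, and let $B$ be an integer. Take for $\mathcal H$ all rules with $\sum_x|S(x)|\le DB$. Its dimension is at most $DB$, whatever $N$ is, and $e_{\mathcal H}(B)$ is the optimum over all rules. By Theorem 3, a budget of $\lambda B$ attains this optimum to within
$$(1+o(1))\frac{DB\,\ln\big(m/(DB)\big)}{\eta\,m}.$$
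For $B=1$, Theorem 1 shows that this is exact in the worst case over $N$.

If the cell probabilities are arbitrary and unknown, one can use the fact that Ha's rule with threshold $0<t\le1/2$ selects fewer than $1/t$ classes [1, Section 4.2]. It therefore belongs to a known family of dimension at most $D/t$.

### 5.2 Comparison with Other Rules

Suppose that every rule of a finite family selects at most $B$ classes at every pattern, as top-$n$ rankings do. The account is then unnecessary: set $t_j=0$ and always use *Case a*. By (19), the mean number of classes is at most $\Lambda(\eta)B$ at each pattern. By (22), the excess error is at most $\ln M/(\eta(m+1))$.

For instance, take any two ordinary classifiers and $\eta=\ln2$. The rule selects class $i$ with probability $\log_2(1+q_i)$. It uses at most $1/\ln2\approx1.443$ classes on average, and its error rate exceeds that of the better classifier by at most $1/(m+1)$.

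By contrast, consider a method that must return one of the two classifiers, such as empirical error minimisation. It has to decide the sign of the bias of a coin. Its worst-case excess is of order at least $m^{-1/2}$, however large its budget is.

The following table gives the constant $1/\eta$ of (5) and (6).

| $\lambda$ | 1.1 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|
| $1/\eta$ | 5.33 | 2.32 | 1.31 | 0.80 |

It behaves like $2/(\lambda-1)$ as $\lambda\to1$, and like $1/\ln\lambda$ as $\lambda\to\infty$.

## 6 Implications

In theoretical terms, the tradeoff between error rate and average number of classes gains a third quantity, the size of the training set. Any fixed relative increase of the budget replaces the square-root rate by $d\ln(m/d)/m$, without a margin condition. The logarithm is not an artefact of the proof, since Theorem 1 shows that it is necessary for every fixed $\lambda$.

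In applications where an operator examines the selected classes, (5) and (6) give the worst-case rate of exchange between the operator's work and labelled data. The budget is met without a separate sample for setting the threshold.

The results have the following limits.

- The guarantees are averages over the training sample and the randomisation. They are not statements with high probability.
- The method of Section 4 is not computationally efficient in general, and the remainder terms in (7) and (24) decrease slowly.
- Exactness of the constant is proved for integer $B$ and unrestricted $N$. For non-integer $B$, or for a fixed $N$, the upper-bounds remain valid, but we have not shown that they are best possible.

## 7 Conclusion

We have carried Ha's optimality criterion over to the case where the distribution is known only through a sample, and where the average number of classes may be enlarged by a fixed factor $\lambda>1$. The resulting rule weights the competing rules by their past successes minus the price of their subsets. It selects each class with a probability that is logarithmic in its weighted vote, and it adjusts the price through an account. Its expected excess error is at most $(1+o(1))\,d\ln(m/d)/(\eta m)$ as $m/d\to\infty$, where $(e^\eta-1)/\eta=\lambda$. For integer budgets, no method has a smaller leading term in the worst case, even when the benchmark is the true optimum rule.
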